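\documentclass[pre]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bk}{\mathbf k}

\begin{document}

\title{Exact Errors and a Square-Root Memory Limit in Signal Recovery\\ from Many Noisy Probes with Randomly Scattered Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A latent signal is recorded by $N$ noisy probes, each convolving it with its own unknown kernel. Such heterogeneity is known to harm Principal Component Analysis (PCA). We compute the smallest error that any method can reach. We treat one Gaussian latent mode with $n$ frequencies and correlation time $\tau_x$, recorded over $T$ steps. The kernels have diagonal second moments, as for random latencies, and spread over a memory $L$ with a known, regular profile. We take $\tau_x\ll L\ll T$ and many probes, $N\gg n^3+n^4L^2/T^2$, at a fixed effective signal-to-noise ratio. Besides a sharp threshold in this ratio, we prove that there is a second transition at $L\sim\sqrt{T\tau_x}$. Below this memory and above the threshold, the trajectory is partially recoverable, although PCA finds nothing. Beyond this memory, no estimator correlates with the trajectory, even up to a time shift. In the critical window, the optimal error is exactly that of an observer who sees the signal through an all-pass filter with Brownian phase. We give the diffusion constant in closed form, and polynomial-time estimators that approach the optimal error.
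\end{abstract}

\maketitle

\section{Introduction}

Low-dimensional trajectories are routinely extracted from high-dimensional recordings by Principal Component Analysis (PCA). The reference model for this task is the spiked covariance model, in which probe $i$ reports
\begin{equation}
s_{i,t}=e_i\,x_t+\sigma z_{i,t}
\end{equation}
at time $t$. Here $x$ is the latent trajectory, $e$ the mode and $z$ a white noise. A single signal-to-noise ratio decides whether PCA succeeds \cite{Johnstone,BBP}.

Real probes respond with a delay, and no two respond alike. In neuroscience, different recording techniques can therefore yield different trajectories \cite{Wei}. Legenkaia, Bourdieu and Monasson \cite{LBM} gave each probe its own random convolution kernel and computed the errors of PCA with the replica method. They found that kernel fluctuations leave an error that persists at vanishing measurement noise. Their stated purpose was to help choose between measurement methods. This raises three questions that an analysis of PCA cannot settle:
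\begin{enumerate}
\item[(1)] How much of the loss is due to PCA, and how much information is really destroyed?
\item[(2)] How long may the memory of the kernels be before the trajectory is lost?
\item[(3)] Can the best possible error be reached efficiently?
\end{enumerate}

In this work we answer the three questions for one Gaussian latent mode, kernels with diagonal second moments, and a number of probes that grows at least as the cube of the number of signal frequencies. The mechanism is the following. Kernels of memory $L$ scramble the relative phase of two Fourier components of the signal, unless their indices differ by at most about $W=T/L$. The phase must then be carried across the $n$ frequencies in $n/W$ steps, each with an error of variance of order $1/W$. These errors add up to order one when $W^2\sim n$, that is, when $L^2\sim T\tau_x$. This is an inference version of the Mermin--Wagner effect \cite{MW}. The same scale governs localization in random band matrices \cite{FM,GR}. Our main result is the exact error throughout this crossover, at every finite signal-to-noise ratio.

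Several lines of work are close to ours. Noiseless identification through several unknown channels is classical \cite{Xu}. For non-uniform random shifts, Abbe \emph{et al.} \cite{AbbeMRA} showed that $N\gg\sigma^4$ probes suffice when the dimension is fixed, and high-dimensional results are known for uniform shifts \cite{RBO,DFZ}. Exact errors are known for spiked matrices \cite{LM}, including inhomogeneous ones whose profile varies on the scale of the whole matrix \cite{GKKZ}; there the relative phase does not diffuse. For synchronization on graphs, there are Cram\'er--Rao bounds in terms of the graph Laplacian \cite{Boumal}, a Mermin--Wagner obstruction \cite{AMMSS}, and recovery theorems at weak noise \cite{AMMSS,GS}. We know of no earlier exact error in a regime where the local estimates are imperfect and their phase also diffuses. The two effects interact: the phase stiffness is reduced by the square of the local overlap, and vanishes at the threshold.

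The lower bound on the error rests on an inequality for the Fisher information of a rotation (Lemma~\ref{lem:stiff}), which captures this reduction. The matching estimator averages over self-avoiding paths with a small drift. Path averages come from \cite{AMMSS,HS}, and the idea of stitching local solutions together from \cite{ElA}. What is needed here is to lose no constant factor in the stitching.

Section~\ref{sec:model} defines the model and the errors. Section~\ref{sec:calc} states and proves the formula for the optimal error. Section~\ref{sec:cons} derives the recovery regimes and compares with PCA. Section~\ref{sec:concl} discusses the limits of the result.

\section{Data model and errors}\label{sec:model}

\subsection{Model definition}

\subsubsection{Latent signal}

Time is periodic, $t\in\mathbb Z_T$. The signal has frequencies $j\in\mathcal J=\{\pm1,\dots,\pm n\}$, with $n\le T/4$:
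\begin{equation}
x_t=\sum_{j\in\mathcal J}\sqrt{p_j}\,a_j\,e^{2\pi\ii jt/T},\qquad p_j=\frac{p(j/n)}{2n},\qquad a_{-j}=\bar a_j .
\end{equation}
The coefficients $a_1,\dots,a_n$ are independent standard complex Gaussians. The spectrum $p\geq0$ is even, continuous and non-increasing on $[0,1]$, with $\int_0^1p=1$. The correlation time is $\tau_x=T/(2n)$.

\subsubsection{Probes and kernels}

As in \cite{LBM}, the data are
\begin{equation}
s_{i,t}=e_i\sum_\tau F_{i,\tau}\,x_{t-\tau}+\sigma z_{i,t},\qquad i=1,\dots,N .
\end{equation}
The noises $z_{i,t}$ are standard normal. The loadings $e_i$ follow a fixed symmetric law with unit variance and finite eighth moment. The real kernels $F_i$ share a common law. The signal, noises, loadings and kernels are all independent, and only $s$ is observed. With $\hat F_{i,j}=\sum_\tau F_{i,\tau}e^{-2\pi\ii j\tau/T}$, we assume
\begin{equation}\label{eq:kern}
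\E[F_{i,\tau}F_{i,\tau'}]=\delta_{\tau,\tau'}\,w_\tau,\qquad w_\tau=\int_{\tau/L}^{(\tau+1)/L}w,\qquad \E|\hat F_{i,j}|^8\le C .
\end{equation}
The profile $w$ is a fixed, compactly supported probability density on $[0,\infty)$ that belongs to $H^1(\mathbb R)$. Two examples satisfy \eqref{eq:kern}:
\begin{itemize}
\item random latencies, $F_{i,\tau}=\delta_{\tau,\tau_i}$ with $\mathbb P(\tau_i=\tau)=w_\tau$;
\item the Gaussian kernels of \cite{LBM}, with mean $w_\tau$ and covariance $\Xi_{\tau,\tau'}=w_\tau\delta_{\tau,\tau'}-w_\tau w_{\tau'}$.
\end{itemize}

\subsubsection{The large-size limit}

We let the sizes diverge so that
\begin{equation}\label{eq:lim1}
\tau_x\ll L\ll T,\qquad N\gg n^3+n^4L^2/T^2,
\end{equation}
and so that, with $\|\cdot\|$ the $L^2$ norm,
\begin{equation}\label{eq:lim2}
\|w\|^2\,\frac{NT\tau_x^2}{\sigma^4L}\to\lambda\in(0,\infty),\qquad
\frac{2\pi^2\|w\|^2}{\|w'\|^2}\,\frac{L^2}{T\tau_x}\to\gamma\in[0,\infty].
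\end{equation}
Thus $\lambda$ measures the signal strength and $\gamma$ the memory. The regime allows $N=T$ for slow signals. For instance, $N=T$, $n\asymp T^{1/4}$ and $L\asymp T^{7/8}$ give $0<\gamma<\infty$.

\subsection{Observables of interest}

The sign of $x$ cannot be determined. We therefore consider the two optimal errors
\begin{equation}
\epsilon_1=\inf_{\hat x}\frac1T\,\E\min_\pm|\hat x\mp x|^2,\qquad
\epsilon_2=\inf_{\hat X}\frac1{T^2}\,\E\|\hat X-xx^\top\|_F^2 ,
\end{equation}
where the infima run over all functions of the data. Estimators may depend on the law of the model. The zero estimator has limiting error $1$ in both cases. By Parseval's identity,
\begin{equation}\label{eq:Q}
\epsilon_2=1-\sum_{j,k\in\mathcal J}p_jp_k\,Q_{jk}+o(1),\qquad Q_{jk}=\E\,\big|\E[a_j\bar a_k\mid s]\big|^2\le2 .
\end{equation}

\section{Calculation of the optimal error}\label{sec:calc}

\subsection{Expression of the error}

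At rescaled frequency $u\in[-1,1]$, define the local signal-to-noise ratio, the local overlap and the accumulated phase variance:
\begin{equation}
\Lambda(u)=\lambda\,p(u)^2,\qquad q(u)=\Big(1-\frac1{\Lambda(u)}\Big)_+,\qquad
V(u)=\gamma\int_0^{|u|}\frac{dv}{\Lambda(v)\,q(v)^2}.
\end{equation}
Let $u_*=\sup\{u\in[0,1]:\Lambda(u)>1\}$, with $u_*=0$ if this set is empty. For $0<|u|<|v|<u_*$ put
\begin{equation}
D(u,v)=D(v,u)=\begin{cases}V(v)-V(u)&\text{if }uv>0,\\ V(v)+3V(u)&\text{if }uv<0,\end{cases}
\end{equation}
with $D=\infty$ if $\gamma=\infty$.

\begin{theorem}\label{thm}
In the model of Section~\ref{sec:model}, under \eqref{eq:kern}--\eqref{eq:lim2},
\begin{equation}\label{eq:main}
\lim\epsilon_2=1-\frac14\int_{-u_*}^{u_*}\!\int_{-u_*}^{u_*}p(u)p(v)\,q(u)q(v)\,e^{-D(u,v)}\,du\,dv .
\end{equation}
For every $\delta>0$, a randomized estimator comes within $\delta$ of this limit in polynomial time, with a degree that depends on $\delta$ and on the model. It uses the law of the kernels only through $w$ and $L$.
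\end{theorem}

To read the formula, let $\theta(u)$ be an odd function that is a Brownian motion with variance $V(u)$ for $u>0$. Then $D(u,v)=\operatorname{Var}(\theta(u)-\theta(v))$. So \eqref{eq:main} is the error of an observer who sees $e^{\ii\theta(j/n)}(a_j+\zeta_j)$, where $\zeta_j$ is a Gaussian noise of variance $1/(\Lambda-1)$.

The rest of this section proves the theorem. We write $C,c$ for positive constants and TV for total variation. We use two elementary facts. First, changing the mean $S$ of a Gaussian observation to $S'$ costs at most $C(\E|S-S'|^2)^{1/2}$ in TV. Second, let $X$ have a bounded fourth moment. If the law of $(X,\text{data})$ changes by $o(1)$ in TV, then $\E|\E[X\mid\text{data}]|^2$ and the risk of any bounded estimator change by $o(1)$.

\subsection{Reduction to a spiked band matrix}

\subsubsection{Couplings between frequencies}

Let $W=T/L$, so that $1\ll W\ll n$. Put
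\begin{equation}
\Gamma(m)=\sum_\tau w_\tau e^{-2\pi\ii m\tau/T},\qquad
K_{jk}=\frac{\sqrt N\,T}{\sigma^2}\sqrt{p_jp_k}\;\Gamma(j-k),\qquad \kappa_{jk}=|K_{jk}|^2 .
\end{equation}
The matrix $K$ is positive semidefinite. So is $\kappa$, by Schur's product theorem, and $\kappa_{jk}\le C/W$. Let $\hat w(y)=\int w(t)e^{-2\pi\ii yt}dt$ and $g=|\hat w|^2/\|w\|^2$. Then $g$ is an even continuous probability density, with $g(0)>0$ and second moment $m_2=\|w'\|^2/(4\pi^2\|w\|^2)$. By \eqref{eq:lim2}, $n/(m_2W^2)\to\gamma$. Moreover,
\begin{align}
&\max_{|j-k|\le RW}\Big|W\kappa_{jk}-\Lambda\big(\tfrac jn\big)\,g\big(\tfrac{j-k}W\big)\Big|\to0\quad\text{for every }R,\tag{K1}\\
&\lim_{R\to\infty}\limsup_{n\to\infty}\ \max_j\sum_{k:\,|j-k|>RW}\kappa_{jk}\Big(\frac{j-k}W\Big)^2=0 .\tag{K2}
\end{align}
Property (K1) follows from $|\Gamma(m)-\hat w(m/W)|\le2\pi|m|/T$. For (K2), Parseval's identity gives
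\[
\frac1W\sum_{m\in\mathbb Z_T}|\Gamma(m)|^2L^2|1-e^{2\pi\ii m/T}|^2=L^3\sum_\tau(w_{\tau+1}-w_\tau)^2\le\|w'\|^2 .
\]
The terms $|m|\le RW$ converge to $\int_{-R}^R4\pi^2y^2|\hat w|^2dy$, which tends to $\|w'\|^2$ as $R\to\infty$. The remaining terms are therefore negligible. They dominate the sum in (K2), since $L|1-e^{2\pi\ii m/T}|\ge4|m|/W$ for $|m|\le T/2$.

\subsubsection{Gaussian equivalence}

Project $s_i/\sigma$ on the real $2n$-dimensional space spanned by the frequencies of $\mathcal J$. The discarded part is independent noise. We obtain $y_i=\mu_i+\text{standard normal noise}$. Given $a$, the $\mu_i$ are independent and symmetric. Their covariance $\Delta$ has Fourier entries $\Delta_{jk}=K_{jk}a_j\bar a_k/\sqrt N$. Let $G$ be a real symmetric Gaussian matrix, with variance $1$ off the diagonal and $2$ on it.

\begin{lemma}\label{lem:red}
The joint law of $a$ and the data is within $o(1)$ in TV of a law under which $N^{-1/2}\sum_i(y_iy_i^\top-I)$ is sufficient for $a$. Jointly with $a$, this statistic is within $o(1)$ in TV of $\sqrt N\Delta+G$.
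\end{lemma}

\begin{proof}
Condition on $a$ and let $t=\Tr\Delta=O_P(n/\sqrt{NW})$. By \eqref{eq:lim1}, $Nt^4\to0$ in probability. Let $\mu'$ be centered Gaussian with covariance $\Delta$. By \eqref{eq:kern} and Minkowski's inequality, $\mu=\mu_i$ and $\mu'$ have eighth moments at most $Ct^4$. Setting them to zero when their norm exceeds $1$ changes the $N$ rows with probability at most $CNt^4$. Call $\tilde\mu,\tilde\mu'$ the truncated vectors.

Let $f,f'$ be the resulting densities of one row relative to the standard normal law. By symmetry and Jensen's inequality, $f'\ge e^{-1/2}$. The Hermite expansion, used as in \cite{BRW}, gives
\[
\|f-f'\|_{L^2}^2=\sum_{r\ge1}\frac1{r!}\big\|\E\tilde\mu^{\otimes r}-\E\tilde\mu'^{\otimes r}\big\|^2\le Ct^4 .
\]
Indeed, the odd terms vanish, the norm is $O(t^4)$ for $r=2$, and it is at most $Ct^2$ for $r\ge4$. The $\chi^2$ divergence per row is thus $O(t^4)$. We may therefore take the rows to be Gaussian with covariance $\Sigma=I+\Delta$, and their sample covariance is then sufficient.

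For independent standard normal vectors $z_i\in\mathbb R^d$, the law of $N^{-1/2}\sum_{i\le N}(z_iz_i^\top-I)$ approaches that of $G$ in TV when $d^3/N\to0$ \cite{JL,BDER}. Our statistic is therefore close to $\sqrt N\Delta+\Sigma^{1/2}G\Sigma^{1/2}$. In the eigenbasis of $\Delta$, the factors $\Sigma^{1/2}$ only rescale independent entries. Removing them costs a relative entropy of at most $Cn\|\Delta\|_F^2=O_P(n^2/N)$, which tends to zero.
\end{proof}

Pass to the Fourier basis and remove the known phases of the $K_{jk}$. From now on the data are
\begin{equation}\label{eq:band}
Y_{jk}=\sqrt{\kappa_{jk}}\;a_j\bar a_k+Z_{jk},\qquad Y_{kj}=Y_{-j,-k}=\bar Y_{jk},\qquad j,k\in\mathcal J .
\end{equation}
The noises $Z_{jk}$ and $Z_{j,-k}$ with $1\le j\le k\le n$ are independent. They are standard complex Gaussians for $j<k$, while $Z_{jj}$ is real standard normal and $Z_{j,-j}$ is complex with variance $2$.

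\subsection{Lower bound on the error}

\subsubsection{Local overlaps}

Suppose that the $a_l$ are revealed for $l$ in a set $A=A_n\subset\{1,\dots,n\}$. Suppose also that every $a_l$ is seen through an independent Gaussian side channel, with a signal-to-noise ratio that is uniformly $o(1)$. Write $\langle\cdot\rangle$ for the posterior mean given this information and $Y$. Call a sequence $j=j_n>0$ \emph{free} if its distance to $A\cup\{0\}$ is much larger than $W$.

\begin{lemma}\label{lem:mf}
If $j\ne k$ are free, $j/n\to u$ and $k/n\to v$, then $\E|\langle a_j\rangle|^2\le q(u)+o(1)$. Both $\E|\langle a_j\bar a_k\rangle|^2$ and $\E|\langle a_ja_k\rangle|^2$ are at most $q(u)q(v)+o(1)$.
\end{lemma}

\begin{proof}
We use the cavity method, with weak side information to suppress correlations as in \cite{Mon}. Let $\Psi(\beta)=\beta/(1+\beta)$, $b_0=1$ and $b_{r+1}(u)=\Psi(\Lambda(u)b_r(u))$. Then $b_r\downarrow q$. We prove the bounds with $b_r$ in place of $q$ by induction on $r$, for all choices of sequences and side channels. The case $r=0$ is trivial.

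Remove all observations that involve $a_j$ or $a_k$, and call the rest the cavity data. For the other positive $l$, put $c_l=\kappa_{jl}+\kappa_{kl}$ and add to the cavity data a side channel of strength $tc_l$. The standard formula for the derivative of the mean-square error \cite{PP} gives, for the cavity posterior,
\[
-\frac d{dt}\sum_lc_l\,\E\operatorname{Var}(a_l)\ \ge\ \mathcal C:=\sum_{l,l'}c_lc_{l'}\,\E|\Cov(a_l,a_{l'})|^2 .
\]
Since $\sum_lc_l\le C$, some $t\le\sqrt W$ gives $\mathcal C\le C/\sqrt W$. Fix this $t$. The added channels have strength $O(W^{-1/2})$, and they can only increase the quantities to be bounded. Let $m_l$ be the cavity posterior mean of $a_l$.

Now put the removed observations back. Apart from $Y_{jl}$ and $Y_{kl}$ with $l>0$ and $l\ne j,k$, they carry a total signal $o(1)$, by (K2) and freeness. We may ignore them. In the means of $Y_{jl}$ and $Y_{kl}$, we may also replace $a_l$ by $m_l$, at a cost $o(1)$ in TV. To see this, let $\xi$ be the difference between the two mean vectors. Let $\xi'$ be an independent copy given the cavity data, $a_j$ and $a_k$. Then $\E|\xi|^2\le C$ and $\E|\xi^*\xi'|^2\le C\mathcal C$. Setting $\xi$ to zero when $|\xi|>B$ costs at most $C/B^2$. The conditional $\chi^2$ divergence then has mean
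\[
\E\exp(2\operatorname{Re}\xi^*\xi')-1\le C_B\,\E|\xi^*\xi'|\to0 .
\]
Letting $B\to\infty$ proves the claim.

After this replacement, and given the cavity data, $a_j$ and $a_k$ are seen through independent scalar Gaussian channels. Their strengths are $\beta_j=\sum_l\kappa_{jl}|m_l|^2$ and the analogous $\beta_k$. Up to $o(1)$, the quantities of the lemma are thus $\E\Psi(\beta_j)$ and $\E\Psi(\beta_j)\Psi(\beta_k)$. The function $z\mapsto\Psi(\sqrt z)^2$ is concave, since its derivative is $(1+\sqrt z)^{-3}$. Hence $\|\Psi(\beta_j)\|_{L^2}\le\Psi(\|\beta_j\|_{L^2})$.

Finally, $m_l\bar m_{l'}$ differs from the cavity mean of $a_l\bar a_{l'}$ by $\Cov(a_l,a_{l'})$. Therefore
\[
\|\beta_j\|_{L^2}\le\Big(\sum_{l,l'}\kappa_{jl}\kappa_{jl'}\,\E|\langle a_l\bar a_{l'}\rangle|^2\Big)^{1/2}+\sqrt{\mathcal C}\le\Lambda(u)b_r(u)+o(1).
\]
Here we applied the induction hypothesis to the pairs $l\neq l'$ within $RW$ of $j$, which are free, and used (K1) and (K2). The Cauchy--Schwarz inequality completes the step.
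\end{proof}

\subsubsection{Stiffness of the phase}

The usual Mermin--Wagner argument bounds the information on a rotation by the energy of the rotated signal. The next lemma replaces the signal by its posterior mean. This is the origin of the factor $q^2$ in $V$.

\begin{lemma}\label{lem:stiff}
Let $S$ be a random vector in $\mathbb R^d$ with $\E|S|^4<\infty$, and let $\Omega$ be an antisymmetric matrix. Let $Y=e^{\psi\Omega}S+Z$, where $Z$ is standard normal and independent of $S$. The Fisher information of $Y$ on $\psi$ satisfies
\[
I\le\E|\Omega m|^2,\qquad m=\E[e^{\psi\Omega}S\mid Y].
\]
\end{lemma}

\begin{proof}
By rotation we may take $\psi=0$. The score is $\E[Z\cdot\Omega S\mid Y]=Y\cdot\Omega m$. Since $m\cdot\Omega m=0$, the score also equals $\E[Z\cdot\Omega m\mid Y]$. Hence $I\le\E(Z\cdot\Omega m)^2$.

At fixed $S$, the Jacobian of $f(Z)=\Omega m(S+Z)$ is $\Omega\Sigma$, where $\Sigma=\Cov(S\mid Y)$. It has zero trace. The second-order Stein formula \cite{BZ} states that $\E(Z\cdot f-\operatorname{div}f)^2=\E|f|^2+\E\Tr[(\nabla f)^2]$. It yields
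\[
\E(Z\cdot\Omega m)^2=\E|\Omega m|^2-\E\|\Sigma^{1/2}\Omega\Sigma^{1/2}\|_F^2\le\E|\Omega m|^2 .\qedhere
\]
\end{proof}

We also need a Cram\'er--Rao bound on the circle. Let $\psi$ be uniform, and let $\bar I$ be the mean Fisher information of the data on $\psi$. For an integer $h\ge1$,
\begin{equation}\label{eq:circ}
\E\big|\E[e^{\ii h\psi}\mid\text{data}]\big|^2\le\frac{\bar I}{h^2+\bar I}.
\end{equation}
Indeed, let $f$ be the posterior density, and let $re^{\ii\varphi}$ be the posterior mean of $e^{\ii h\psi}$. Put $I_f=\int f'^2/f$, so that $\E I_f=\bar I$. Integration by parts and the Cauchy--Schwarz inequality give
\[
hr=-\int\sin(h\psi-\varphi)f'\le\sqrt{(1-r^2)I_f}.
\]
So $r^2\le I_f/(h^2+I_f)$, and Jensen's inequality gives \eqref{eq:circ}.

\subsubsection{Accumulation of phase errors}

Let $j/n\to u$ and $k/n\to v$, with $0<u<v<1$. We show that
\begin{equation}\label{eq:upper}
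\limsup Q_{j,\pm k}\le q(u)q(v)\,e^{-D(u,\pm v)} ,
\end{equation}
where the right side is zero if $v\ge u_*$. By \eqref{eq:Q}, this gives the lower bound on $\epsilon_2$. If $\gamma=0$ or $v\ge u_*$, Lemma~\ref{lem:mf} suffices. So assume $\gamma>0$ and $v<u_*$.

Then $W^2=O(n)$. By (K2), the sum of $\kappa_{ll'}$ over $|l-l'|>\eta n$ tends to zero for each $\eta>0$. We may therefore discard all observations with $|l-l'|>\ell_n$, for some $\ell_n$ with $W\ll\ell_n\ll n$.

Choose finitely many points $0=u_0<u_1<\dots<u_*$, different from $u$ and $v$, with the last one larger than $v$. Cell $b$ consists of the frequencies in $(u_{b-1}n,u_bn]$, and the frequencies beyond the last point form one more cell. Anchor $A_b$ consists of the positive frequencies within $\ell_n$ of $u_bn$. Let $\phi_0=0$, and let the other $\phi_b$ be independent and uniform. We reveal $e^{-\ii\phi_b}a_l$ for all $l\in A_b$ and all $b$, which can only increase $Q$. By rotation invariance, the revealed values are independent of the $\phi_b$.

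A retained observation that joins two cells, or two frequencies of opposite signs, lies within a single anchor. Its mean is then known, and it carries no information. In cell $b$, put $\psi_b=\phi_b-\phi_{b-1}$ and $\tilde a_l=e^{-\ii\phi_{b-1}}a_l$. Group together $\psi_b$ and the $\tilde a_l$, revealed values and observations of cell $b$. These groups are independent across cells. If $j$ lies in cell $b$ and $k$ in cell $b'>b$, then
\[
a_j\bar a_k=\tilde a_je^{-\ii\psi_b}\prod_{b<c<b'}e^{-\ii\psi_c}\;\bar{\tilde a}_k,\qquad
a_ja_k=\prod_{c<b}e^{2\ii\psi_c}\;\tilde a_je^{\ii\psi_b}\prod_{b<c<b'}e^{\ii\psi_c}\;\tilde a_k .
\]
The mean square of the posterior mean therefore factorizes over cells. The factors of cells $b$ and $b'$ are at most $q(u)+o(1)$ and $q(v)+o(1)$. This follows by revealing all the $\phi$'s and applying Lemma~\ref{lem:mf}.

Consider another cell $c$, of width $\delta_cn$. Let $f_l$ equal $0$ on its left anchor and $1$ on its right anchor, and be linear in between. Given the revealed values, we can write $\tilde a_l=e^{\ii\psi_cf_l}a'_l$, where the law of $a'$ does not depend on $\psi_c$. Changing $\psi_c$ thus rotates the mean of $Y_{ll'}$ at speed $f_l-f_{l'}$. Complex noise has variance $1/2$ per real coordinate, so Lemma~\ref{lem:stiff} gives
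\[
\bar I_c\le2\sum_{l<l'}\kappa_{ll'}(f_l-f_{l'})^2\,\E|\langle a_l\bar a_{l'}\rangle|^2
\le\frac{m_2W^2}{\delta_cn}\big(H_c+o(1)\big),\qquad H_c=\max_{[u_{c-1},u_c]}\Lambda q^2 .
\]
In the posterior mean, all anchors are fully revealed. For the second inequality, the $O(\ell_n)$ frequencies $l$ within $2\ell_n$ of the ends of the cell contribute $O(\ell_nW^2/n^2)$. The others are free, and we use Lemma~\ref{lem:mf}, (K1) and (K2).

By \eqref{eq:circ}, the factor of $e^{\pm\ii h\psi_c}$ is at most $(1+h^2\gamma\delta_c/H_c)^{-1}+o(1)$. As the partition is refined, the product of these bounds tends to $e^{-D(u,\pm v)}$. This proves \eqref{eq:upper}.

\subsection{An estimator that reaches the bound}

If $\gamma=\infty$ or $u_*=0$, the zero estimator is optimal. Otherwise $n=O(W^2)$. Fix $v_0<u_*$ and use only the frequencies up to $v_0n$, where $\Lambda\ge\Lambda(v_0)>1$. All estimates below are uniform over this range.

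Replacing $W$ by $\lfloor cW\rfloor$ and $g(y)$ by $cg(cy)$ preserves (K1), (K2) and the limit of $n/(m_2W^2)$. We may thus assume that $W$ is an integer and that $g>0$ on $[-2,2]$. Cut the positive frequencies, which we now call sites, into \emph{boxes} of $W$ consecutive integers. Group the boxes into \emph{blocks} of $M$ boxes, numbered $b=0,1,\dots$. The first $R_0$ boxes of a block form its \emph{window}, and the first box is its \emph{reference box} $B_b$. The constants $R_0$ and $M$ are chosen below.

\subsubsection{Local phase references}

Fix $\eta>0$ with $(1-\eta)\Lambda(v_0)>1$. For $j,k$ in the same window, draw an independent copy $Z'$ of the noise and form
\[
Y^{(1)}=\sqrt{1-\eta}\,Y+\sqrt\eta\,Z',\qquad Y^{(2)}=\sqrt\eta\,Y-\sqrt{1-\eta}\,Z' .
\]
Their noises are independent. Put $\tilde\kappa=\eta\kappa$ and $\tilde Y=Y^{(2)}/\sqrt{\tilde\kappa}$ for such pairs. Put $\tilde\kappa=\kappa$ and $\tilde Y=Y/\sqrt\kappa$ for the other pairs with $\kappa>0$. In both cases $\tilde Y_{jk}=a_j\bar a_k+\tilde Z_{jk}/\sqrt{\tilde\kappa_{jk}}$, with standard noise $\tilde Z$.

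\begin{lemma}\label{lem:pilot}
There is $R_0$ with the following property. From $Y^{(1)}$ in window $b$, one can compute a vector $(\omega_j)_{j\in B_b}$ with $\sum|\omega_j|^2\le W$, such that $\rho_b=W^{-1}\sum_{j\in B_b}\bar a_j\omega_j$ satisfies $c\le|\rho_b|\le2$ with probability $1-O(W^{-3})$.
\end{lemma}

\begin{proof}
In the window, let $\kappa'=(1-\eta)\kappa$ and $\Lambda'=(1-\eta)\Lambda$. Put $\Lambda_+=\Lambda'+c_0$ and $d_j=\Lambda_+-\sum_k\kappa'_{jk}$, so that $d_j\ge c_0/2$ for large $n$. To the matrix $(\sqrt{\kappa'_{jk}}\,Y^{(1)}_{jk})$, add an independent Hermitian Gaussian matrix with variances $d_jd_k/\sum_ld_l$. The result is $S+X$, with $S_{jk}=\kappa'_{jk}a_j\bar a_k$. The variances of the entries of $X$ lie between $c/W$ and $C/W$, and sum to $\Lambda_+$ in each row.

For such matrices, \cite[Theorem 2.15 and Eq.~(2.33)]{BEKYY} give the following, with probability higher than $1-W^{-r}$ for any fixed $r$. First, $\|X\|\le2\sqrt{\Lambda_+}+o(1)$. Second, for given unit vectors $\mathbf w,\mathbf w'$,
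\begin{equation}\label{eq:iso}
\mathbf w^*(z-X)^{-1}\mathbf w'=\mathsf m(z)\,\mathbf w^*\mathbf w'+o(1),
\end{equation}
uniformly for $z$ in compact subsets of $(2\sqrt{\Lambda_+},\infty)$. The semicircle transform $\mathsf m$ decreases from $\Lambda_+^{-1/2}$ to $0$ on this interval.

The matrix $S$ is positive semidefinite, with bounded trace. Approximate $g$ by step functions and use the concentration of the averages of $|a_j|^2$. This shows that the leading eigenvalues of $S$ approach those of the operator with kernel $\Lambda'g(y-y')$ on $L^2[0,R_0]$. By the Perron--Frobenius theorem, the top eigenvalue $\mu_1$ of this operator is simple, with a positive eigenfunction $f$. The top eigenvector of $S$ is asymptotically parallel to $(a_jf(y_j))_j$, where $y_j$ is the position of $j$ in the window in units of $W$. Since $\mu_1\to\Lambda'>1$ as $R_0\to\infty$, we can choose $R_0$ and $c_0$ so that $\mu_1>\sqrt{\Lambda_+}+c$.

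We conclude by the usual outlier argument \cite{BGN}. Apply \eqref{eq:iso} to all pairs of eigenvectors of $S$. As $\Tr S$ is bounded, $S^{1/2}(z-X)^{-1}S^{1/2}=\mathsf m(z)S+o(1)$ in norm. So the top eigenvalue $z_1$ of $S+X$ stays away from the bulk and satisfies $\mathsf m(z_1)\mu_1\to1$. Let $\mathbf v$ be the corresponding unit eigenvector, and let $\mathbf y=S^{1/2}\mathbf v$. Then
\[
\mathbf v=(z_1-X)^{-1}S^{1/2}\mathbf y,\qquad |\mathbf y|^2\ge z_1-\|X\|\ge c,\qquad S\mathbf y=\mu_1\mathbf y+o(1).
\]
Hence $\mathbf y$ is asymptotically parallel to $(a_jf(y_j))_j$. With $\mathbf w=a\mathbf 1_{B_b}/\sqrt W$, Eq.~\eqref{eq:iso} gives $\mathbf w^*\mathbf v=\mathsf m(z_1)\sqrt{\mu_1}\,\mathbf w^*\mathbf y+o(1)$. This is bounded away from zero because $\int_0^1f>0$. Take $\omega=\sqrt W\,\mathbf v|_{B_b}$.
\end{proof}

Let $\mathcal F$ be the $\sigma$-field generated by $a$ and all the $\omega_j$. The noise $\tilde Z$ is independent of $\mathcal F$. Let $\mathcal E_b$ be the event that the bounds of Lemma~\ref{lem:pilot} hold in windows $b$ and $b+1$. There are $O(W)$ blocks, so all these events hold with probability $1-o(1)$.

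\subsubsection{Transport of the phase along drifting paths}

In the next lemma, $\Lambda$ and $q$ are evaluated in block $b$.

\begin{lemma}\label{lem:path}
Let $\delta>0$. For a large enough fixed $M$, one can compute in polynomial time a number $\mathcal Z_b$ for each block, and a number $\mathcal Z'_j$ for all but a fraction $\delta$ of its sites, with the following properties for large $n$.

(a) Let $\theta_b=\arg[\mathcal Z_b/(\bar\rho_b\rho_{b+1})]$ on $\mathcal E_b$, and $\theta_b=0$ otherwise. Given $\mathcal F$, the $\theta_b$ are independent and symmetric. They satisfy
\[
\E\theta_b^2\le\frac{(1+\delta)M}{W\,m_2\Lambda q^2},\qquad \E\theta_b^4=O(W^{-2}).
\]

(b) $\mathcal Z'_j/\rho_{b+1}=a_j+\zeta_j+o_P(1)$, where $\E[\zeta_j\mid\mathcal F]=0$ and $\E|\zeta_j|^2\le(\Lambda-1)^{-1}+\delta$.

The variables $\theta_b$ and $\zeta_j$ depend only on the coefficients and noises of block $b$ and window $b+1$.
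\end{lemma}

\begin{proof}
\emph{Step 1: the paths.} Let $0\le\chi\le1$ be an even continuous function with compact support in $\{g>0\}$. For $\alpha>0$, put
\[
g_\alpha(z)=\chi(z)g(z)e^{\alpha z}/\mathcal N ,
\]
where $\mathcal N$ makes $g_\alpha$ a probability density. Its mean $\bar z$ is positive, and its support lies in some interval $[-z_0,z_0]$. A \emph{walk step} is a jump by $m\in\mathbb Z$, with probability proportional to $g_\alpha(m/W)$. By (K1), a walk step from $j$ to $k$ has probability at most $\vartheta\kappa_{jk}$. Taking $\chi$ close to $1$ and $\alpha$ small, we can make $\vartheta<1$ as close to $1/\Lambda$ as we wish. A \emph{ladder step} is a jump to a uniform site of the next box. It has probability at most $C\tilde\kappa_{jk}$, because $g>0$ on $[-2,2]$.

Measure positions in units of $W$ from the start of block $b$, and take an integer $d>R_0+z_0+1$. The path $(j_0,\dots,j_\ell)$ starts at a uniform site of $B_b$ and makes $d$ ladder steps. It then makes walk steps until it first exceeds $M-d$. It finishes with ladder steps until it reaches $B_{b+1}$. There are at most $2d+1$ ladder steps in all.

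The path is \emph{good} if its sites are distinct, and if its walk stays to the right of $R_0$ and has at most $2M/\bar z$ steps. The probability $P_{\rm bad}$ of the contrary is at most $e^{-c(d-R_0)}+o_M(1)+O(1/W)$, where $o_M(1)$ vanishes as $M\to\infty$. Define
\[
\mathcal Z_b=\E_{\rm path}\big[\bar\omega_{j_0}\tilde Y_{j_0j_1}\tilde Y_{j_1j_2}\cdots\tilde Y_{j_{\ell-1}j_\ell}\,\omega_{j_\ell}\ \big|\ \text{good}\big].
\]
This is a sum over polynomially many paths. The parameters are fixed in the order $\chi,\alpha,d,M$, before $n\to\infty$.

\emph{Step 2: symmetry.} Work on $\mathcal E_b$ and put $U=\mathcal Z_b/(\bar\rho_b\rho_{b+1})$. The endpoints $j_0,j_\ell$ are uniform in their boxes and independent of the rest of the path. Averaging over $j_0$ turns $\bar\omega_{j_0}\tilde Y_{j_0k}/\bar\rho_b$ into $\bar a_k$ plus a circular Gaussian variable, and similarly at the other end. Absorb the phases of the $a_k$ into the noises. Given $\mathcal F$, the variable $U$ is then a polynomial with real coefficients in independent circular Gaussians. Its law is therefore invariant under conjugation. Different blocks use disjoint pairs of sites, so the $\theta_b$ are conditionally independent.

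\emph{Step 3: expansion in the noise.} Expand $U$ in monomials of $\tilde Z$. These are orthonormal, because good paths are self-avoiding. The constant term is $\E_{\rm path}[\prod_{0<t<\ell}|a_{j_t}|^2\mid\text{good}]$. It is real, and equals $1+O(W^{-1/2})$ in $L^2$, since two independent paths meet with probability $O(1/W)$.

Consider monomials with $r$ edges that form $r'$ maximal runs along the path. They involve $r+r'$ sites, so there are $O(W^{r+r'})$ of them. Each has a coefficient of $L^2$ norm $O(W^{-r-r'}W^{r/2})$. If the monomial involves an endpoint, the coefficient has an extra factor $|\omega_j/\rho|$, whose mean square over the box is bounded. These monomials thus have total variance $O(W^{-r'})$.

In particular, on $\mathcal E_b$ the conditional variance of $U$ is bounded by a polynomial in $a$ with bounded degree and mean $O(1/W)$. All $L^p$ norms of Gaussian polynomials of bounded degree are comparable \cite{Janson}. Applying this first in $\tilde Z$ and then in $a$ gives $\|(U-1)\mathbf 1_{\mathcal E_b}\|_{L^4}=O(W^{-1/2})$. Since $|\arg U-\operatorname{Im}U|\le C|U-1|^2$ and $|\arg U|\le C|U-1|$, we get $\E\theta_b^4=O(W^{-2})$. We also get $\theta_b=\mathbf 1_{\mathcal E_b}\operatorname{Im}U+O(1/W)$ in $L^2$.

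Only single runs remain. For a segment $\bk=(k_0,\dots,k_r)$, let $\tilde Z_\bk$ and $\tilde\kappa_\bk$ be the products along its edges. Let $\nu(\bk)$ be the probability that the path is good and traverses $\bk$ in this order. If $\bk$ contains no endpoint, the coefficient of $\tilde Z_\bk$ is
\[
\frac{\bar a_{k_0}a_{k_r}}{(1-P_{\rm bad})\sqrt{\tilde\kappa_\bk}}\Big(\nu(\bk)+O(W^{-r-3/2})\Big).
\]
The error is in $L^2$, and comes from pairs of paths through $\bk$ that share a further site. These errors have total variance $O(W^{-2})$. The reversed segment $\bk^\leftarrow$ carries the conjugate monomial, so the two directions cancel in the imaginary part. Write $\|\nu\|_*^2=\sum_\bk\nu(\bk)^2/\tilde\kappa_\bk$, summed over all $r\ge1$. Split $\nu=\nu_{\rm w}+\nu_{\rm l}$, where $\nu_{\rm w}$ counts the traversals made of walk steps only. Segments containing an endpoint belong to $\nu_{\rm l}$. We obtain
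\begin{equation}\label{eq:flow}
(1-P_{\rm bad})\,\|\theta_b\|_{L^2}\le\tfrac12\|\nu_{\rm w}-\nu_{\rm w}^\leftarrow\|_*+C\|\nu_{\rm l}\|_*+O(1/W),
\end{equation}
where $\nu^\leftarrow(\bk)=\nu(\bk^\leftarrow)$.

\emph{Step 4: evaluation.} We use the following inequality. If $|\nu'(\bk)|\le C_1W^{-1}\vartheta^r\tilde\kappa_\bk$ for all segments with $r$ edges, then
\begin{equation}\label{eq:l1}
\|\nu'\|_*^2\le\frac{C_1}W\sum_{r\ge1}\vartheta^r\sum_{\bk\text{ with $r$ edges}}|\nu'(\bk)| .
\end{equation}
The walk has a drift and a uniform start, so it visits a given site at most $C/W$ times on average. Hence $\nu_{\rm w}$ satisfies the hypothesis with $C_1$ independent of $d$ and $M$. So does $\nu_{\rm l}$, with $C_1$ depending on $d$ but not on $M$. A path has at most $(2d+1)r$ segments of $r$ edges that contain a ladder step. Thus $W\|\nu_{\rm l}\|_*^2$ is bounded independently of $M$.

At fixed $M$, the quantity $W\|\nu_{\rm w}-\nu_{\rm w}^\leftarrow\|_*^2$ is a Riemann sum, and we evaluate its limit in the continuum. A segment is then described by its start $y$ and its increments $z_1,\dots,z_r$. The weight $\tilde\kappa_\bk$ becomes $\Lambda^r\prod_tg(z_t)$, and \eqref{eq:l1} holds with integrals and without the factors $W^{-1}$. Compare $\nu_{\rm w}$ with the stationary flow
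\[
\nu_0=\bar z^{-1}\,\mathbf 1_{[0,M]}(y)\prod_tg_\alpha(z_t).
\]
The occupation density of the unstopped walk is bounded. By Blackwell's renewal theorem \cite[Ch.~XI]{Feller}, it tends to $1/\bar z$ far to the right of the start. For fixed $r$, the $L^1$ distance between $\nu_{\rm w}$ and $\nu_0$ is therefore at most $o(M)+CMP_{\rm bad}^{1/2}$.

The first term covers the approach to stationarity. It also covers the segments that start in $[0,M]$ and end after the walk is stopped, whose expected number is bounded independently of $M$. The second term follows from the Cauchy--Schwarz inequality, since the number of visits to $[0,M]$ has second moment $O(M^2)$. The distance is also at most $CM$ for every $r$. By \eqref{eq:l1}, $\|\nu_{\rm w}-\nu_0\|_*^2/M$ is as small as we wish once $d$ and then $M$ are large.

For the stationary flow, up to boundary terms that are bounded in $M$,
\[
\tfrac14\|\nu_0-\nu_0^\leftarrow\|_*^2=\frac M{\bar z^2}\sum_{r\ge1}\frac1{\Lambda^r\mathcal N^{2r}}\int\sinh^2\!\Big(\alpha\sum_tz_t\Big)\prod_{t=1}^r\chi(z_t)^2g(z_t)\,dz_t .
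\]
For $\chi$ close to $1$ and $\alpha$ small, the series is dominated geometrically. Let $\alpha\to0$, so that $\bar z/\alpha\to\int z^2\chi g/\int\chi g$. Then let $\chi\uparrow1$ on $\{g>0\}$. The right side tends to
\[
\frac M{m_2}\sum_{r\ge1}r\Lambda^{-r}=\frac M{m_2\Lambda q^2}.
\]
With \eqref{eq:flow}, this proves (a).

\emph{Step 5: single coefficients.} Let $j$ have a position between $d$ and $M-d-\sqrt M$. This excludes a fraction $o_M(1)$ of the block. Start the walk at $j_0=j$, finish with the ladder as before, and put
\[
\mathcal Z'_j=\E_{\rm path}\big[\tilde Y_{jj_1}\cdots\tilde Y_{j_{\ell-1}j_\ell}\,\omega_{j_\ell}\mid\text{good}\big].
\]
The constant term of $\mathcal Z'_j/\rho_{b+1}$ is $a_j+o_P(1)$. Let $\zeta_j$ be the sum of the other terms on $\mathcal E_b$, and zero otherwise. The counting of Step 3 shows that only single runs starting at $j$ have a non-vanishing total variance. For each $r$, their probabilities $\nu(\bk)$ sum to at most $1$. We have $\nu(\bk)\le\vartheta^r\tilde\kappa_\bk$ if $r\le\sqrt M/z_0$, because such a run has no ladder step. For longer runs the same bound holds up to a factor that does not depend on $M$. Hence
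\[
\E|\zeta_j|^2\le(1-P_{\rm bad})^{-2}\Big(\sum_{r\ge1}\vartheta^r+o_M(1)\Big)+o(1).
\]
As $\vartheta$ is close to $1/\Lambda$, this proves (b).
\end{proof}

\subsubsection{Assembling the estimate}

Since $g>0$ on $[-2,2]$, a computation of the noise variance gives
\[
\frac1{W^2}\sum_{j,k\in B_b}\bar\omega_j\tilde Y_{jk}\omega_k=|\rho_b|^2+o_P(1),\qquad
\frac1{W^2}\sum_{j,k\in B_0}\bar\omega_j\bar\omega_k\frac{Y_{j,-k}}{\sqrt{\kappa_{j,-k}}}=\bar\rho_0^{\,2}+o_P(1).
\]
These provide estimates $\hat r_b$ of $|\rho_b|$, and an estimate $\hat\phi_0$ of $\arg\rho_0$ modulo $\pi$. For $j$ in block $b$, define
\[
\hat a_j=\frac{\mathcal Z'_j}{\hat r_{b+1}}\exp\Big(-\ii\hat\phi_0-\ii\sum_{c\le b}\arg\mathcal Z_c\Big),\qquad \hat a_{-j}=\bar{\hat a}_j .
\]
Set $\hat a_j=0$ at the sites where $\mathcal Z'_j$ is not defined. The phases of the $\rho_c$ telescope. With a sign common to all $j$, we get
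\begin{equation}\label{eq:ahat}
\hat a_j=\pm(a_j+\zeta_j)\exp\Big(-\ii\sum_{c\le b}\theta_c\Big)+o_P(1).
\end{equation}

Take two retained frequencies with $j/n\to u$, $k/n\to v$ and $0<|u|<|v|<v_0$. The phase error in $\hat a_j\bar{\hat a}_k$ is $\Theta=\sum_ch_c\theta_c$. Here $|h_c|=1$ for the blocks between $|j|$ and $|k|$. For the blocks below $|j|$, $|h_c|$ is $0$ if $uv>0$ and $2$ if $uv<0$. Each block has $MW$ sites and $n/(m_2W^2)\to\gamma$. So Lemma~\ref{lem:path}(a) gives
\[
\sum_ch_c^2\,\E\theta_c^2\le(1+\delta)D(u,v)+o(1).
\]

Drop from $\Theta$ the blocks that contain or are adjacent to those of $|j|$ and $|k|$. This changes $\Theta$ by $o_P(1)$, and makes $\Theta$, $(a_j,\zeta_j)$ and $(a_k,\zeta_k)$ independent. Let $v_c=\E[\theta_c^2\mid\mathcal F]$. Since $\sum_c\E v_c^2=O(1/W)$, we have $\max_cv_c\to0$ in probability. By conditional independence and symmetry, with probability $1-o(1)$,
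\[
\E[e^{\ii\Theta}\mid\mathcal F]=\prod_c\E[\cos h_c\theta_c\mid\mathcal F]\ge\exp\Big(-\frac{1+o(1)}2\sum_ch_c^2v_c\Big).
\]
Jensen's inequality then gives $\E e^{\ii\Theta}\ge e^{-(1+\delta)D/2}-o(1)$.

We estimate $a_j\bar a_k$ by $\beta\,\hat a_j\bar{\hat a}_k$, with $\beta=q(u)q(v)e^{-D/2}$, projected onto a disc of large fixed radius. The projection makes the $o_P(1)$ terms harmless and allows the use of Lemma~\ref{lem:red}. Its cost vanishes as the radius grows. As $\E|a_j+\zeta_j|^2\le1/q+\delta$, the limiting risk, up to this cost, is at most
\[
1-2\beta e^{-(1+\delta)D/2}+\beta^2\Big(\frac1{q(u)}+\delta\Big)\Big(\frac1{q(v)}+\delta\Big).
\]
This tends to $1-q(u)q(v)e^{-D(u,v)}$ as $\delta\to0$. Sum over $j,k$ with weights $p_jp_k$, and let $v_0\uparrow u_*$. Together with \eqref{eq:upper}, this proves Theorem~\ref{thm}.\hfill$\square$

\section{Recovery regimes and comparison with PCA}\label{sec:cons}

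\subsection{The crossover for a flat spectrum}

For $p=1$ and $\lambda>1$, the integral in \eqref{eq:main} is elementary:
\begin{equation}\label{eq:flat}
\lim\epsilon_2=1-\Big(1-\frac1\lambda\Big)^2\,\frac{12\upsilon-9+8e^{-\upsilon}+e^{-4\upsilon}}{12\upsilon^2},\qquad
\upsilon=\frac{\gamma\lambda}{(\lambda-1)^2}.
\end{equation}
The last fraction tends to $1$ as $\upsilon\to0$, and behaves as $1/\upsilon$ for large $\upsilon$. The limiting error is thus small exactly when $\lambda\gg\max(1,\gamma)$. By \eqref{eq:lim2}, the number of probes needed for a small error grows as $L$ for short memories and as $L^3$ for long ones. Near the threshold $\lambda=1$, the tolerable memory shrinks in proportion to $(\lambda-1)\sqrt{T\tau_x}$.

\subsection{Errors on the trajectory}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm}, the following hold.

(i) If $\lambda p(0)^2\le1$, then $\epsilon_1\to1$.

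(ii) If $L\ll\sqrt{T\tau_x}$, then $\epsilon_1\to1-\int_0^1p\,q$, and polynomial-time estimators approach this value.

(iii) If $L\gg\sqrt{T\tau_x}$, then for every $\lambda$ and every estimator $\hat x$ of unit norm,
\[
\E\max_\tau\frac{\big(\sum_t\hat x_tx_{t-\tau}\big)^2}{|x|^2}\to0 .
\]

(iv) Let $\hat x$ be the unit-norm trajectory given by PCA after restriction to the band of the signal, that is, the top eigenvector of $\sum_iy_iy_i^\top$. For every $\lambda$ and $\gamma$, $\hat x\cdot x/|x|\to0$ in probability.
\end{corollary}

\begin{proof}
For any unit estimator, $\E(\hat x\cdot x)^2\le\E\|\E[xx^\top\mid s]\|_F$. Hence $\epsilon_1\ge1-\sqrt{1-\lim\epsilon_2}-o(1)$. This gives (i) and the lower bound in (ii). When $\gamma=0$, the phase in \eqref{eq:ahat} tends to zero in probability. The estimate $q\hat a_j$, projected onto a large disc, then has a risk arbitrarily close to $(1-q)^2+q^2/(\Lambda-1)=1-q$, up to the common sign. This completes (ii).

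For (iii), we have $W^2/n\to0$. Let $x^\beta$ be the signal with coefficients $a_je^{\ii\beta j|j|/n^2}$. It has the same law as $x$. The change alters the mean of $Y$ by a squared norm whose expectation is at most $C\beta^2n^{-2}\sum_{j,k}\kappa_{jk}(j-k)^2=O(W^2/n)$. So $(x^\beta,Y)$ and $(x,Y)$ are within $o(1)$ in TV. The expectation in (iii) is therefore the same for $x^\beta$ as for $x$, up to $o(1)$.

The correlation between any shifts of $x^\beta$ and $x^{\beta'}$ is at most
\[
(2+o_P(1))\,\sup_\varphi\Big|\sum_{j=1}^np_j|a_j|^2e^{\ii(\beta-\beta')j^2/n^2+\ii\varphi j}\Big|\le C|\beta-\beta'|^{-1/2}+o_P(1).
\]
Here Bernstein's inequality on a grid of values of $\varphi$ lets us replace $|a_j|^2$ by $1$. We then use van der Corput's second-derivative test \cite{GK} and summation by parts. Take $r$ widely spaced values of $\beta$. With probability $1-o(1)$, arbitrary shifts of the $r$ normalized signals have a Gram matrix of norm at most $2$. Their squared correlations with $\hat x$ then sum to at most $2$. The expectation in (iii) is thus at most $2/r+o(1)$ for every $r$.

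For (iv), Lemma~\ref{lem:red} lets us work with $\sqrt N\Delta+G$. The matrix $(\Gamma(j-k))$ is a submatrix of a circulant with eigenvalues $Tw_\tau\le CW$. Hence $\|K\|\le C\sqrt W$. The norm of $\sqrt N\Delta$ is that of $K^{1/2}\operatorname{diag}(|a_j|^2)K^{1/2}$. The terms with $|a_j|^2\le B$ contribute at most $CB\sqrt W$. The others have a mean squared Frobenius norm at most $Cn\,\E[|a_1|^4;|a_1|^2>B]$. So $\|\sqrt N\Delta\|=o_P(\sqrt n)$.

It follows that $\hat x^\top G\hat x$ is within $o_P(\sqrt n)$ of the top eigenvalue of $G$. For any $\delta>0$, the semicircle law then places $\hat x$ within $o_P(1)$ of the span of the top $\lfloor\delta n\rfloor$ eigenvectors of $G$. This span is uniformly distributed and independent of $x$. It captures a fraction at most $\delta+o_P(1)$ of $|x|^2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For the kernel ensembles and the limit studied here, the loss caused by heterogeneous convolution has two parts. The first belongs to PCA, which finds nothing at any finite $\lambda$, even when most of the signal can be recovered in polynomial time. The second belongs to the measurement. The phase of the signal diffuses along the frequency axis at the rate $\gamma/(\Lambda q^2)$, and no method can undo this. The comparison of $L$ with $\sqrt{T\tau_x}$ tells an experimenter which of the two situations applies.

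The result has limits. It concerns the trajectory of a single mode and says nothing about the loadings, because each probe alone carries a vanishing signal in our limit. The noise level is common to all probes, and sample-to-sample variability is not included. The profile $w$ is assumed known. The condition on $N$ serves only for Lemma~\ref{lem:red}. We expect that it can be weakened for Gaussian kernels, whereas for pure latencies the fourth moments couple distant frequencies and should matter when $N$ is smaller. The smooth two-parameter kernels used in the simulations of \cite{LBM} do not satisfy \eqref{eq:kern}, and our theorem does not cover them. Finally, our estimator is polynomial but not practical as it stands.

A natural next problem is the case of $K$ modes of equal strength. The local symmetry then becomes $U(K)$, and we conjecture that the modes are mixed along the frequency axis by a Brownian motion on this group. That would be an intrinsic counterpart of the confusion between modes observed for PCA in \cite{LBM}.

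\end{document}
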